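\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gA}{\mathbb{A}}
\newcommand{\gB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}[1]{\mathbf{S_{#1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{opt}[theorem]{Optimization problem}
\newtheorem{result}[theorem]{Result}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{A converse to the linear drift criterion: exact worst-case stationary means of stochastic reaction networks over all transport architectures}
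\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Gupta, Briat and Khammash showed that a linear drift inequality certifies ergodicity of a stochastic reaction network and bounds its stationary mean. We identify the property for which this inequality is also necessary. Consider an irreducible network with polynomially bounded propensities, placed in finitely many identical compartments. Molecules move between compartments, possibly in one direction only, at rates that depend on the local count of the moving species. We prove that all these systems are ergodic, with a common bound on the mean content per compartment, if and only if the linear drift inequality holds. Moreover, the best bound obtainable from a linear function equals the supremum of the stationary means. For mass-action networks without repeated reactants, feed-forward transport with constant first-order rates already gives this supremum. One linear program then decides whether the supremum is finite and computes it exactly. For general bimolecular mass-action networks, first-order transport obeys a corresponding formula in the large-volume limit. The duality extends to networks in which some species cannot move, if transport may depend on these species and, when they are unbounded, a non-explosion condition holds. The Lyapunov function can then be taken linear in the mobile species.

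\section*{Author Summary}

The stability of a random biochemical model is often tested by giving each molecule a weight and checking that the total weight tends to fall when it is large. The test is cheap, but many stable models fail it, so a failure is hard to interpret. We show that the test answers a precise question: does the chemistry stay within a fixed bound however it is distributed over communicating compartments? For a large class of mass-action models, the test also returns the exact worst case over all spatial arrangements, although the individual arrangements can rarely be solved.

\section*{Introduction}

The long-term behavior of a stochastic reaction network is usually established with a Foster--Lyapunov function \cite{MT}. Gupta, Briat and Khammash \cite{GBK} observed that a linear function often suffices. Their condition {\bf DD1} asks for a positive vector $v$ and constants $c_1,c_2>0$ with
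\begin{equation}\label{eq:dd1}
\sum_{k=1}^K\lambda_k(x)\ip{v}{\zeta_k}\le c_1-c_2\ip{v}{x}\qquad\text{for every state }x,
\end{equation}
where $\lambda_k$ and $\zeta_k$ are the propensity and the stoichiometric vector of reaction $k$. For an irreducible network, \eqref{eq:dd1} gives exponential ergodicity and bounds the stationary mean of $\ip{v}{x}$ by $c_1/c_2$. The search for $v$ can often be done by linear programming. Cappelletti and Howells \cite{CH} recently extended the approach to networks with bounded species and applied it to over a thousand published models. Linear functions have also been used to prove positive recurrence for populations of interacting compartments \cite{AH,AHR}.

These are sufficient conditions. Necessity is known for open irreducible unimolecular networks \cite[Theorem 8]{BK}, whose first-moment equations are closed, and \cite{CH} gives separate sufficient conditions for transience. For nonlinear networks, ergodicity does not imply \eqref{eq:dd1}. Indeed, every weakly reversible mass-action network is positive recurrent \cite{CC,Peng}, and some of these networks violate \eqref{eq:dd1}. Two questions therefore remain. What is true of a network that fails the test? And when it passes, how much is lost in the resulting bound?

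We answer both by using a special feature of linear functions: their sum over several compartments does not change when a molecule moves from one compartment to another. Hence \eqref{eq:dd1} bounds the mean content per compartment in every spatial arrangement of the network. Our main theorem is the converse. Any bound that is valid for all arrangements, however it was obtained, can be proved with a linear function up to an arbitrarily small error. To our knowledge this is the first characterization of \eqref{eq:dd1} by the stationary behavior of a nonlinear network with given kinetics.

Related ideas occur in other fields. In robust control, a sufficient test can become necessary once stability is required for a whole class of interconnections \cite{KP}. Feinberg and Ellison \cite{FE} bounded the steady production of a deterministic chemistry over all reactor--separator designs, and Feinberg and Lavine \cite{FL} obtained entropy functions by duality from the set of possible processes. Our formula has the form of Whittle's Lagrangian relaxation for many weakly coupled controlled chains \cite{Whittle}. The difficulty here is that no controller observes the system as a whole. It is not enough to find a configuration whose fluxes balance, because the stationary distribution may ignore that configuration, and rare excursions to large counts may carry a large flux.

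\medskip
\textbf{Reaction networks.} We divide the species into $d\ge1$ \emph{mobile} species, with counts $x\in\N_0^d$, and $d'\ge0$ \emph{confined} species, with counts $\sigma$ in a set $E\subset\N_0^{d'}$. Promoter states are a typical example of the latter. If all species are mobile, $E$ is a single point and $\sigma$ can be ignored. We write $z=(x,\sigma)\in\cS:=\N_0^d\times E$ and use $|\cdot|$ for the $\ell^1$ norm. The generator of the network is
\[
\gA g(z)=\sum_{k=1}^K\lambda_k(z)\big(g(z+\zeta_k)-g(z)\big),
\]
where $\lambda_k(z)=0$ if $z+\zeta_k\notin\cS$. The following assumptions are in force throughout the paper.
\begin{description}
\item[A1] The state space $\cS$ is irreducible.
\item[A2] There are a constant $C$ and an integer $q\ge1$ with $\lambda_k(z)\le C(1+|z|)^q$ for all $k$ and $z$.
\item[A3] If $E$ is infinite, there are a positive vector $w^0$ and a constant $C$ with
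\begin{equation}\label{eq:growth}
\sum_{k=1}^K\lambda_k(z)\ip{w^0}{\zeta_k}\le C(1+|z|)\qquad\text{for all }z\in\cS.
\end{equation}
\end{description}
Inequality \eqref{eq:growth} serves only to exclude explosion. It holds for any mass-action network whose reactions of order two or more do not increase the number of molecules.

\medskip
\textbf{Architectures.} An \emph{architecture} $\cA$ consists of $N\ge1$ compartments with states $z^a=(x^a,\sigma^a)$, each carrying a copy of the network, together with transport reactions. A molecule of the mobile species $i$ moves from compartment $a$ to compartment $b\ne a$ with propensity
\[
u_i^{ab}(x_i^a,\sigma^a)\ge0,\qquad\text{where }u_i^{ab}(0,\sigma)=0 .
\]
Transport thus neither creates nor destroys molecules. We call $\cA$ \emph{first-order} if $u_i^{ab}(j,\sigma)=\kappa_i^{ab}(\sigma)\,j$. When all species are mobile, this means that molecules hop independently at constant rates. We call $\cA$ \emph{feed-forward} if the compartments can be numbered so that $u_i^{ab}=0$ whenever $a>b$.

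By {\bf A1}, every architecture is irreducible on $\cS^N$. It is \emph{ergodic} if it is non-explosive and positive recurrent. In that case $\bar\pi_{\cA}$ denotes the stationary distribution of the state of a uniformly chosen compartment. We write $\rho(g)$ for the integral of a function $g$ against a distribution $\rho$.

\section*{Results}

\subsection*{Preliminaries}

An \emph{observable} is a polynomially bounded function $h:\cS\to[0,\infty)$ such that $h(z)\to\infty$ as $|z|\to\infty$. Its worst-case stationary means are
\[
\Lambda(h)=\sup_{\cA}\bar\pi_{\cA}(h),\qquad
\Lambda_1(h)=\sup_{\cA\text{ first-order, feed-forward}}\bar\pi_{\cA}(h),
\]
where a non-ergodic architecture contributes $+\infty$. The number of compartments in these suprema is unrestricted.

Let $\cV$ be the set of functions that are linear in the mobile species,
\[
V(x,\sigma)=\ip{v}{x}+\varphi(\sigma),\qquad v\in\R^d_{>0},\quad \varphi:E\to[0,\infty).
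\]
An inequality $h+\gA V\le c$ bounds the stationary mean of $h$ by $c$ \cite{MT,GZ}. The best bound of this kind is
\[
D(h)=\inf_{V\in\cV}\ \sup_{z\in\cS}\ (h+\gA V)(z).
\]
For $y\in\R^d_{\ge0}$, let $\Pi_yg(\sigma)$ be the mean of $g(\xi,\sigma)$ when the $\xi_i$ are independent Poisson variables with means $y_i$. We also set
\[
D_1(h)=\inf_{V\in\cV}\ \sup_{y\ge0,\ \sigma\in E}\ \Pi_y(h+\gA V)(\sigma).
\]
A function of $x$ is \emph{multi-affine} if it is a linear combination of the monomials $x^I=\prod_{i\in I}x_i$ with $I\subset\{1,\dots,d\}$. Mass-action propensities are multi-affine in $x$ when no reaction has two reactant molecules of the same mobile species.

\begin{condition}[Linear drift]\label{cond}
There are $V\in\cV$ and $c_1,c_2>0$ such that $\gA V\le c_1-c_2V$ on $\cS$.
\end{condition}

When all species are mobile, this is \eqref{eq:dd1}. The functions used in \cite{CH} to prove positive recurrence correspond to a finite set $E$ and a linear $\varphi$.

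\subsection*{General Results}

All proofs are in the Supplementary Material \textbf{S1} at the end of the paper.

\medskip
\textbf{Exactness of linear bounds.} The following is our main result.

\begin{theorem}[Duality]\label{th:main}
Under {\bf A1}--{\bf A3}, every observable $h$ satisfies
\[
\Lambda(h)=D(h),
\]
where both sides may be infinite. The value $\Lambda(h)$ does not change if only feed-forward architectures are allowed. Nor does it change if the transport propensities may depend on the states of all compartments.
\end{theorem}

When all species are mobile, the theorem reads
\[
\sup_{\cA}\bar\pi_{\cA}(h)=\inf_{v>0}\ \sup_{x\in\N_0^d}\Big[h(x)+\sum_{k=1}^K\lambda_k(x)\ip{v}{\zeta_k}\Big].
\]
The left side involves infinitely many master equations in arbitrarily many variables. The right side is a convex minimization in $d$ variables.

\begin{theorem}[First-order transport]\label{th:first}
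Under {\bf A1}--{\bf A3}, every observable $h$ satisfies $D_1(h)\le\Lambda_1(h)\le D(h)$. If $h$ and all the propensities are multi-affine in $x$ for each $\sigma$, then $\Lambda_1(h)=\Lambda(h)=D(h)$.
\end{theorem}

In the multi-affine case, therefore, transport that is steered by the entire state of the system has the same worst case as first-order feed-forward transport.

\medskip
\textbf{Necessity of the drift condition.} The choice $h=|x|$ gives the converse to the criterion of \cite{GBK}.

\begin{theorem}[Converse drift theorem]\label{th:converse}
Assume {\bf A1}, {\bf A2} and that $E$ is finite. Then statements 1 and 2 are equivalent.
\begin{enumerate}
\item Condition \ref{cond} holds.
\item All architectures are ergodic, and their stationary mean numbers of molecules per compartment have a common bound.
\item The same is true of all first-order feed-forward architectures.
\end{enumerate}
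If each propensity is, for each $\sigma$, the sum of a multi-affine function and a Lipschitz function on $\N_0^d$, then all three statements are equivalent. When statement 1 holds, every architecture is exponentially ergodic, and $\bar V(t)=N^{-1}\sum_aV(z^a(t))$ satisfies $\E\bar V(t)\le e^{-c_2t}\bar V(0)+c_1/c_2$.
\end{theorem}

The Lipschitz term accommodates bounded regulatory functions, such as Hill functions. Note that statement 2 concerns stationary distributions only. It nevertheless forces a return from large states at an exponential rate that is the same for every architecture.

One-way links are convenient in the proof, but they can be avoided.

\begin{proposition}[Connected architectures]\label{pr:connected}
Assume {\bf A1}, {\bf A2} and \eqref{eq:growth}, and let $h$ be an observable. The supremum of $\bar\pi_{\cA}(h)$ over first-order architectures in which all the rates $\kappa_i^{ab}$ are positive is at least $\Lambda_1(h)$.
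\end{proposition}

\textbf{Idea of the proof.} We let architectures export molecules to the outside, and we maximize the mean of $h$ plus a small logarithmic reward for the export of each species. The marginal rewards at the optimum form a positive vector $v$. We then divert a small part of the export through new compartments. Optimality limits what these compartments can gain when molecules are priced by $v$. If the flow through them is fast, their contents can be held near any chosen state $x$, and this limit becomes the drift inequality at $x$.

\section*{Methods}

We now turn the general results into computations for specific classes of networks.

\subsection*{Results for networks without repeated reactants}

Suppose that $E$ is finite and that the propensities are multi-affine in $x$. For $V=\ip{v}{x}+\varphi(\sigma)$ we can write
\[
\gA V(x,\sigma)=\sum_{I\subset\{1,\dots,d\}}\ell_{I,\sigma}(v,\varphi)\,x^I,
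\]
where the $\ell_{I,\sigma}$ are linear forms that are read off from the reactions.

\begin{opt}\label{op:lp}
Given $w\in\R^d_{\ge0}$, minimize $c$ over $c\in\R$, $v\ge0$ and $\varphi\ge0$, subject to
\[
\ell_{\emptyset,\sigma}(v,\varphi)\le c,\qquad
\ell_{\{i\},\sigma}(v,\varphi)\le-w_i,\qquad
\ell_{I,\sigma}(v,\varphi)\le0
\]
for all $\sigma$, all $i$ and all $I$ with at least two elements. Denote the value by $\mathrm{LP}(w)$, with $\mathrm{LP}(w)=\infty$ if the problem is infeasible.
\end{opt}

\begin{theorem}[The linear program is exact]\label{th:lp}
Assume {\bf A1}, that $E$ is finite and that the propensities are multi-affine in $x$. For every $w>0$,
\[
\Lambda_1(\ip{w}{x})=\Lambda(\ip{w}{x})=\mathrm{LP}(w).
\]
Feasibility does not depend on the choice of $w>0$. In the feasible case, the identity holds for all $w\ge0$. In the infeasible case, either some first-order feed-forward architecture is not ergodic, or the distributions $\bar\pi_{\cA}$ of these architectures are not tight.
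\end{theorem}

For a mass-action network the program has $d+|E|+1$ variables and, apart from signs, at most $(K+d+1)|E|$ nontrivial constraints. Consider in particular a bimolecular network without repeated reactants in which all species are mobile. In the notation of \cite{GBK}, the drift is $x^\top M(v)x+x^\top Av+b^\top v$. Feasibility means that $Av<0$ and $M(v)\le0$ entrywise for some $v>0$. This is one of the sufficient tests of \cite{GBK}, which Theorem \ref{th:lp} shows to be necessary for uniform boundedness. The theorem also applies to the circadian clock model studied there, with the four promoter configurations as the set $E$.

\subsection*{Results for general bimolecular networks}

With a reaction such as $2\X{1}\to\X{2}$, Theorem \ref{th:main} still applies, but the two bounds in Theorem \ref{th:first} may differ. They agree in the limit of large compartments. Let all species be mobile, let $\nu_k$ be the reactant vector of reaction $k$, and in a compartment of volume $\Omega$ put
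\[
\lambda_k^\Omega(x)=\kappa_k\Omega^{1-|\nu_k|}\prod_{i}x_i(x_i-1)\cdots(x_i-\nu_{k,i}+1).
\]
Let $f(y)=\sum_k\kappa_ky^{\nu_k}\zeta_k$ be the vector field of the deterministic model. For $w>0$, write $\Lambda^\Omega$ for the value of $\Lambda_1(\ip{w}{x}/\Omega)$ at volume $\Omega$, and set
\[
\Lambda^\infty=\inf_{v>0}\ \sup_{y\ge0}\ \big[\ip{w}{y}+\ip{v}{f(y)}\big].
\]

\begin{proposition}\label{pr:volume}
Suppose that all species are mobile, that {\bf A1} holds and that $|\nu_k|\le2$ for all $k$. Then $\Lambda^\Omega\ge\Lambda^\infty$ for every $\Omega>0$, and $\Lambda^\Omega\to\Lambda^\infty$ as $\Omega\to\infty$.
\end{proposition}

Thus a uniform bound over first-order architectures at a single volume implies a linear drift inequality for the deterministic model. It also implies a uniform bound at all large volumes.

\subsection*{The smallest region containing the stationary means}

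In \cite{GBK} the linear bounds are used to confine the first moments to a compact set, and the question is raised of how small this set can be made. Duality identifies the set obtained from all the linear bounds together.

\begin{proposition}\label{pr:region}
Assume {\bf A1}, {\bf A2}, Condition \ref{cond} and that $E$ is finite. Then
\[
\big\{m\in\R^d_{\ge0}:\ \ip{w}{m}\le D(\ip{w}{x})\ \text{ for all }w>0\big\}
\]
is the closure of the set of vectors $m$ such that $0\le m\le\bar\pi_{\cA}(x)$ for some architecture $\cA$.
\end{proposition}

\subsection*{Stochastic SIR model}

The epidemic model of \cite{GBK} has immigration of $\mathbf S$ and $\mathbf I$ at rates $k_s$ and $k_i$, removal of $\mathbf S$, $\mathbf I$ and $\mathbf R$ at per capita rates $\gamma_s$, $\gamma_i$ and $\gamma_r$, and the reactions
\[
\mathbf S+\mathbf I\xrightarrow{k_{si}}2\mathbf I,\qquad
\mathbf I\xrightarrow{k_{ir}}\mathbf R,\qquad
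\mathbf R\xrightarrow{k_{rs}}\mathbf S .
\]
A first-order architecture is a metapopulation in which the migration rates depend on the disease status. The linear program is feasible, with $v_S=v_I=v_R$ large. For $w=(0,1,0)$ it minimizes $k_sv_S+k_iv_I$ over $v\ge0$ subject to
\[
v_S\ge v_I,\qquad (\gamma_r+k_{rs})v_R\ge k_{rs}v_S,\qquad (\gamma_i+k_{ir})v_I\ge1+k_{ir}v_R .
\]
Substituting each inequality into the next gives a lower bound on $v_I$, which is attained when all three are equalities.

\begin{result}
For all positive rate constants, the supremum over metapopulations of the stationary mean number of infectious individuals per patch is
\[
\frac{(k_s+k_i)(\gamma_r+k_{rs})}{\gamma_i(\gamma_r+k_{rs})+k_{ir}\gamma_r}.
\]
\end{result}

The value does not depend on $k_{si}$. However weak the transmission, suitable migration produces almost the same burden as immediate infection of every susceptible individual.

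\subsection*{A reversible catalytic network}

Consider the mass-action network
\begin{equation}\label{eq:rev}
\emptyset\rightleftharpoons\X{1},\qquad \emptyset\rightleftharpoons\X{2},\qquad
\X{1}\rightleftharpoons\X{1}+\X{2}\rightleftharpoons\X{2},
\end{equation}
with both species mobile. The first four reactions have rate constant $1$ and the last four have rate constant $k$. For $w=(1,1)$ the program minimizes $v_1+v_2$ over $v\ge0$ subject to $v_1\ge1+kv_2$ and $v_2\ge1+kv_1$.

\begin{result}
For network \eqref{eq:rev}, $\Lambda_1(x_1+x_2)$ equals $2/(1-k)$ if $k<1$ and is infinite if $k\ge1$.
\end{result}

This example shows that two features of Theorem \ref{th:converse} are needed. The first is the common bound. Every first-order architecture with positive rates is a reversible mass-action network, and so it is ergodic by \cite[Theorem 3.1]{CC}. Yet for $k\ge1$ the means of these architectures are unbounded, by Proposition \ref{pr:connected}. The second is asymmetric transport. If $\kappa_i^{ab}=\kappa_i^{ba}$, the product of Poisson distributions with mean one satisfies detailed balance, and the mean content per compartment is $2$ for every $k$.

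\section*{Discussion}

For irreducible networks with polynomially bounded propensities and mobile species, the linear drift condition expresses that the chemistry keeps its mean content bounded however it is distributed in space. Nonlinear Lyapunov functions and moment relaxations \cite{Kuntz} can give better bounds for one compartment or one architecture. By Theorem \ref{th:main}, no such improvement is valid for all architectures. When a network without repeated reactants fails the linear program, first-order transport can destroy ergodicity or amplify the mean content without limit. This can happen even if the isolated network is detailed balanced.

The results have limits. The proof does not bound the number of compartments needed to approach the worst case. For repeated mobile reactants at a fixed volume, the exact formula uses nonlinear transport, and for first-order transport we obtain only the two bounds of Theorem \ref{th:first}. With confined species, the converse uses transport rates that depend on them, and we do not treat the smaller class in which this dependence is forbidden.

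\section*{Supplementary Material S1: Proofs}

\subsection*{Facts about Markov chains}

Every chain below is irreducible on a countable set, and each state has finitely many predecessors and successors. Its generator $L$ therefore maps finitely supported functions to finitely supported functions. We use the following facts.
\begin{description}
\item[F1] If the chain is non-explosive and a probability distribution $\rho$ satisfies $\rho(Lg)=0$ for all finitely supported $g$, then the chain is ergodic and $\rho$ is its unique stationary distribution \cite[Section 3.5]{Norris}.
\item[F2] If $W\ge0$ has finite sublevel sets and $LW\le C(1+W)$, the chain is non-explosive \cite[Theorem 2.1]{MT}.
\item[F3] Suppose that the chain is non-explosive, that $W,H\ge0$, that $H$ has finite sublevel sets and that $LW\le c-H$. Then the chain is ergodic and its stationary distribution satisfies $\pi(H)\le c$.
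\item[F4] Suppose that the chain is ergodic, that $g$ is bounded and that the negative part $(Lg)_-$ is $\pi$-integrable. Then $\pi(Lg)\le0$. In particular, $\pi(Lg)=0$ if $Lg$ is integrable.
\end{description}
For {\bf F3}, Dynkin's formula shows that the expected time average of $H$ over $[0,t]$ is at most $c+W(z(0))/t$. This excludes transience and null recurrence, and gives the bound by Fatou's lemma. For {\bf F4}, apply Dynkin's formula up to the exit from a finite set, average the initial state over $\pi$, and let the set grow. This gives $t\,\pi((Lg)_+)\le2\sup|g|+t\,\pi((Lg)_-)$ for every $t$.

\subsection*{The upper bound}

Let $V\in\cV$ satisfy $h+\gA V\le c$. Consider $N$ compartments with any transport propensities, which may depend on the whole state. Transport does not change $W=\sum_aV(z^a)$, so
\[
LW=\sum_a\gA V(z^a)\le Nc-\sum_ah(z^a).
\]
The chain is non-explosive by {\bf F2}, applied to $W$ if $E$ is finite and to $\sum_a\ip{w^0}{z^a}$ otherwise. By {\bf F3} it is ergodic and $\bar\pi_{\cA}(h)\le c$. Hence all the suprema in Theorems \ref{th:main} and \ref{th:first} are at most $D(h)$.

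\subsection*{Open architectures}

For the lower bounds we treat two classes at once. Let $\mathcal C$ be either the class of feed-forward architectures or the class of first-order feed-forward architectures. In Lemmas \ref{le:export}--\ref{le:phi} we assume that
\begin{equation}\label{eq:hyp}
\text{every }\cA\in\mathcal C\text{ is ergodic and }\Lambda_*:=\sup_{\cA\in\mathcal C}\bar\pi_{\cA}(h)<\infty .
\end{equation}

An \emph{open architecture} is a member of $\mathcal C$ together with additional transport reactions, of the same kinetic type, that export molecules to the outside. It can be closed by sending its export to a \emph{sink}, that is, a new compartment that carries the network and has no outgoing transport. The original compartments evolve independently of the state of the sink. Hence an open architecture is a Markovian projection of a member of $\mathcal C$, and it is ergodic.

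For an open architecture, let $m=\bar\pi_{\cA}(h)$. Let $J_i\in[0,\infty]$ be the stationary mean of the total export propensity of species $i$, divided by the number of compartments.

\begin{lemma}\label{le:export}
Every open architecture has $m\le\Lambda_*$ and $|J|\le C_*$, where $C_*$ does not depend on the architecture.
\end{lemma}

\begin{proof}
Suppose that the architecture has $N$ compartments, and take $n$ disjoint copies. These are independent at stationarity. Closing them with a single sink gives $nNm/(nN+1)\le\Lambda_*$. Letting $n\to\infty$ yields $m\le\Lambda_*$.

Now close the copies with $nN$ sinks that share every export reaction equally. By symmetry, each sink has stationary mean of $h$ at most $2\Lambda_*$. Choose an integer $R$ such that $h(z)>4\Lambda_*$ for $|z|\ge R$. The state $Z$ of a given sink then satisfies $\Prob(|Z|<R)\ge1/2$.

Let $I_n$ be the total propensity of transport into this sink. It is the average of $n$ independent identically distributed nonnegative variables with mean $|J|$. Put $g(z)=\min\{|z|,R\}$. The function $\gA g$ has finite support, so $|\gA g|\le C_R$ for some constant $C_R$. The full generator maps $g(Z)$ to $\gA g(Z)+I_n\one_{\{|Z|<R\}}$, and {\bf F4} gives $\E[I_n\one_{\{|Z|<R\}}]\le C_R$. For every $0\le t<|J|$ it follows that
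\[
t\big(\tfrac12-\Prob(I_n<t)\big)\le C_R .
\]
The probability tends to zero by the law of large numbers, even if $|J|=\infty$. Thus $|J|\le2C_R$.
\end{proof}

Let $\mathcal K$ be the closure of the set of pairs $(m,J)$. It is compact by Lemma \ref{le:export}. It contains a point with $J>0$, given by one compartment with first-order export of every mobile species. Fix $\delta>0$. The upper semicontinuous function
\[
U(m,J)=m+\delta\sum_{i=1}^d\log J_i
\]
attains its maximum on $\mathcal K$ at a point $(m^*,J^*)$ with $J^*>0$. Define
\begin{equation}\label{eq:prices}
v_i=\delta/J_i^*,\qquad s(z)=\ip{v}{x},\qquad c=\Lambda_*+\delta d .
\end{equation}

\subsection*{Probes}

A \emph{release law} is a vector $u=(u_1,\dots,u_d)$ of functions
\[
u_i(j)=\kappa_ij+\kappa_i'(j-\bar x_i)_+,\qquad \kappa_i>0,\quad\kappa_i'\ge0,\quad\bar x_i\in\N_0 .
\]
If $\mathcal C$ is the first-order class, we require $\kappa_i'=0$. Let $\mu_u$ be the distribution on $\N_0^d$ proportional to $\prod_i\prod_{j=1}^{x_i}u_i(j)^{-1}$. It has full support and finite moments of all orders. It is the stationary distribution of $d$ independent birth--death chains with birth rate $1$ and death rates $u_i$.

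The \emph{default} law at $\sigma$ is $u_i(j)=(1+|\sigma|)^{q+1}j$. A \emph{policy} assigns a release law $u^\sigma$ to every $\sigma\in E$, and uses the default law for all but finitely many $\sigma$. Given a policy, write $\mu^\sigma=\mu_{u^\sigma}$ and
\[
\gB g(z)=\sum_{i=1}^d\Big[g(z+e_i)-g(z)+u_i^\sigma(x_i)\big(g(z-e_i)-g(z)\big)\Big],
\]
where $e_i$ adds one molecule of the mobile species $i$. The \emph{probe} of speed $\tau\ge1$ is the chain on $\cS$ with generator $\gA+\tau\gB$.

\begin{lemma}\label{le:probe}
For every policy and every $\tau\ge1$, the probe is ergodic. Its stationary distribution $\rho_\tau$ satisfies
\begin{equation}\label{eq:probe}
\rho_\tau(h-\tau\gB s)=\rho_\tau(h)+\tau\sum_iv_i\big(\rho_\tau(u_i)-1\big)\le c,
\end{equation}
where $u_i$ stands for the function $z\mapsto u_i^\sigma(x_i)$.
\end{lemma}

\begin{proof}
Without its inflow, the probe is an open architecture with one compartment, and so it is non-explosive. The inflow adds finitely many jumps in any bounded time interval. Hence the probe is non-explosive.

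Choose open architectures $\cA_l$, with $N_l$ compartments, whose pairs $(m^l,J^l)$ converge to $(m^*,J^*)$. Fix a rational $\varepsilon>0$ with $\varepsilon\tau<\min_iJ_i^*$, and take $l$ so large that $\varepsilon\tau<\min_iJ^l_i$. Take $n$ copies of $\cA_l$, with $\varepsilon nN_l$ an integer, and add $\varepsilon nN_l$ new compartments. Divert the fraction $\varepsilon\tau/J_i^l$ of every export propensity of species $i$ to the new compartments, in equal shares. Let each new compartment export species $i$ with propensity $\tau u_i^\sigma(x_i)$. The result is an open architecture.

The copies are unaffected by this construction and remain independent. The propensity $I_i$ with which species $i$ enters a given new compartment is therefore an average of $n$ independent identically distributed variables with mean $\tau$. Choose $n$ so large that $\sum_i\E|I_i-\tau|\le1/l$. Let $\rho^l$ be the stationary distribution of a new compartment; by symmetry it is the same for all of them. The pair of the enlarged architecture is
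\begin{equation}\label{eq:pair}
\frac1{1+\varepsilon}\Big(m^l+\varepsilon\rho^l(h),\ \big(J_i^l+\varepsilon\tau(\rho^l(u_i)-1)\big)_{i}\Big)\in\mathcal K .
\end{equation}
In particular $\rho^l(h)$ is bounded in $l$, so a subsequence of $(\rho^l)$ converges to a probability distribution $\rho$.

Let $g$ be a finitely supported function of the state of one new compartment. The full generator maps it to
\[
(\gA+\tau\gB)g(z)+\sum_i(I_i-\tau)\big(g(z+e_i)-g(z)\big),
\]
which is integrable. By {\bf F4}, $|\rho^l((\gA+\tau\gB)g)|\le2\sup|g|/l$. Passing to the limit and using {\bf F1}, we find that the probe is ergodic with $\rho_\tau=\rho$. In particular, $\rho$ does not depend on $\varepsilon$.

By \eqref{eq:pair}, compactness and Fatou's lemma, $\mathcal K$ contains a point that is coordinatewise at least
\[
P_\varepsilon=\frac1{1+\varepsilon}\Big(m^*+\varepsilon\rho_\tau(h),\ \big(J_i^*+\varepsilon\tau(\rho_\tau(u_i)-1)\big)_i\Big).
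\]
So these integrals are finite, and $U(P_\varepsilon)\le U(m^*,J^*)=U(P_0)$ because $U$ is increasing. This holds for all small rational $\varepsilon>0$. Hence the derivative of $U(P_\varepsilon)$ at $\varepsilon=0$ is nonpositive:
\[
\rho_\tau(h)-m^*+\sum_iv_i\big(\tau(\rho_\tau(u_i)-1)-J_i^*\big)\le0 .
\]
Since $m^*\le\Lambda_*$ and $\ip{v}{J^*}=\delta d$, this is \eqref{eq:probe}.
\end{proof}

\subsection*{The limit of fast probes}

Fix a policy. For a function $g$ on $\cS$, let $\mu^\sigma(g)$ denote the integral of $g(\cdot,\sigma)$. Define a reward and an averaged generator on $E$ by
\[
r(\sigma)=\mu^\sigma(h+\gA s),\qquad Q\varphi(\sigma)=\mu^\sigma(\gA\varphi),
\]
where a function $\varphi$ on $E$ is regarded as a function on $\cS$. The chain $Q$ is irreducible, by {\bf A1} and because every $\mu^\sigma$ has full support.

Under the default law, $|x|$ is Poisson with mean $d(1+|\sigma|)^{-q-1}$. It follows that
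\begin{equation}\label{eq:rare}
\sup_{\sigma}\ \mu^\sigma\big((1+|z|)^q\one_{\{x\ne0\}}\big)<\infty .
\end{equation}
Let $F_i$ be the result of applying $\gA$ to the function $x_i$. No reaction can lower $x_i$ when $x=0$, so $F_i\ge-C(1+|z|)^q\one_{\{x\ne0\}}$. By \eqref{eq:rare},
\begin{equation}\label{eq:neg}
\sup_\sigma\ \mu^\sigma\big((F_i)_-\big)<\infty .
\end{equation}
This has two consequences. First, $r(\sigma)\ge\min_xh(x,\sigma)-C$, so $r$ is bounded below and has finite sublevel sets. Second, $Q$ is non-explosive. This is clear if $E$ is finite. Otherwise put $W(\sigma)=\ip{w^0}{(0,\sigma)}$. Then \eqref{eq:growth} gives $\gA W\le C(1+|z|)-\sum_{i\le d}w_i^0F_i$. By \eqref{eq:rare} and \eqref{eq:neg} we get $QW\le C'(1+W)$, and {\bf F2} applies.

\begin{lemma}\label{le:fast}
For every policy, the chain $Q$ is ergodic, and its stationary distribution $p$ satisfies $p(r)\le c$.
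\end{lemma}

\begin{proof}
The propensities are not known to be uniformly integrable under $\rho_\tau$. We therefore use a concave truncation, chosen so that the outflow compensates for the reactions at large states.

Let $\varphi:E\to[1,\infty)$ be constant outside a finite set, and put $V=s+\varphi$. Fix $\theta\in(0,1]$ and set
\[
R=(\tau/\theta)^{1/q}\ge1,\qquad
\chi(t)=\int_0^t\min\{1,(t'/R)^q\}\,dt',\qquad
G=V-\chi(V),\qquad T=\min\{V,R\}.
\]
The map $t\mapsto t-\chi(t)$ is nondecreasing, $1$-Lipschitz and constant on $[R,\infty)$. Thus $G$ is bounded. Also $\tau\chi'(V)=\theta T^q$, and $G\to V$ pointwise as $\tau\to\infty$. The positive constants $b_j$ below may depend on $v$, $\varphi$ and the policy, but not on $\theta$ or $\tau$.

\emph{Step 1: the flow term.} The function $\chi$ is convex, and $\chi'(at)\le a^q\chi'(t)$ for $a\ge1$. We have $V+v_i\le(1+v_i)V$. If $x_i\ge1$, then $V-v_i\ge1$ and so $V\le(1+v_i)(V-v_i)$. Therefore
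\[
\chi(V+v_i)-\chi(V)\le v_i(1+v_i)^q\chi'(V),\qquad
\chi(V)-\chi(V-v_i)\ge v_i(1+v_i)^{-q}\chi'(V),
\]
the second inequality holding when $x_i\ge1$. Put $\omega(z)=|x|(1+|\sigma|)^{q+1}$. By the definition of a policy, $\sum_iu_i^\sigma(x_i)$ is at least a positive multiple of $\omega$. Hence $-\tau\gB\chi(V)\ge\theta T^q(2b_1\omega-b_2)$. On the set where $b_1\omega\le b_2$, both $|x|$ and $T\le V$ are bounded. We conclude that
\begin{equation}\label{eq:flow}
-\tau\gB\chi(V)\ge\theta b_1T^q\omega-\theta b_3\qquad\text{on }\cS .
\end{equation}

\emph{Step 2: the reaction term.} Let $B$ bound the change of $V$ in one reaction. If $V\ge R+B$, then $\gA G=0$. Otherwise $V\le(1+B)T$, so $1+|x|$ is at most a constant multiple of $T$. In both cases {\bf A2} gives
\[
\gA G\ge-b_4T^q(1+|\sigma|)^q .
\]
Define $H_\tau=\gA G+\theta b_1T^q\omega$. It is nonnegative whenever $\theta b_1|x|(1+|\sigma|)\ge b_4$, which covers all but finitely many states with $x\ne0$. If $x=0$ and $\sigma$ lies outside a fixed finite set, no reaction changes $\varphi$ or lowers $s$, so again $H_\tau\ge0$. Thus $H_\tau\ge0$ outside a finite set that does not depend on $\tau$. On that finite set, $|\gA G|\le B\sum_k\lambda_k$. So $H_\tau$ is bounded below, uniformly in $\tau$.

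\emph{Step 3: stationarity.} Since $\gB V=\gB s$, inequality \eqref{eq:flow} gives
\[
(h-\tau\gB s)+(\gA+\tau\gB)G=h+\gA G-\tau\gB\chi(V)\ge h+H_\tau-\theta b_3 .
\]
The function $h-\tau\gB s$ is $\rho_\tau$-integrable by Lemma \ref{le:probe}. So the negative part of $(\gA+\tau\gB)G$ is integrable as well. From {\bf F4} and \eqref{eq:probe} we obtain
\begin{equation}\label{eq:key}
\rho_\tau(h+H_\tau)\le c+\theta b_3 .
\end{equation}

\emph{Step 4: the limit.} With $\varphi\equiv1$ and $\theta=1$, inequality \eqref{eq:key} bounds $\rho_\tau(h)$ uniformly in $\tau$. Choose a sequence $\tau\to\infty$ along which $\rho_\tau$ converges to a probability distribution $\rho$. For finitely supported $g$ we have $\rho_\tau(\gB g)=-\rho_\tau(\gA g)/\tau\to0$, and so $\rho(\gB g)=0$. Applying {\bf F1} to the birth--death chains, separately for each $\sigma$, gives $\rho(x,\sigma)=p(\sigma)\mu^\sigma(x)$ for some distribution $p$ on $E$.

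Now return to arbitrary $\varphi$ and $\theta$, on which $\rho$ does not depend. We have $\liminf_\tau H_\tau\ge\gA V$ pointwise. The negative part of $\gA V$ is $\rho$-integrable, by \eqref{eq:neg} and because $\gA\varphi$ vanishes for all but finitely many $\sigma$. Fatou's lemma in \eqref{eq:key}, followed by $\theta\to0$, yields
\[
p(r)+p(Q\varphi)=\rho(h+\gA V)\le c .
\]
Adding a constant to $\varphi$ does not change $Q\varphi$. So this inequality holds for every real multiple of every finitely supported $\varphi$. As $r$ is bounded below, it follows that $p(r)\le c$ and $p(Q\varphi)=0$. By {\bf F1}, $Q$ is ergodic with stationary distribution $p$.
\end{proof}

\subsection*{Construction of the Lyapunov function}

\begin{lemma}\label{le:phi}
There is a function $\varphi:E\to[0,\infty)$ such that $V=s+\varphi$ satisfies
\begin{equation}\label{eq:all}
\mu_u\big((h+\gA V)(\cdot,\sigma)\big)\le c\qquad\text{for every }\sigma\in E\text{ and every release law }u .
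\end{equation}
\end{lemma}

\begin{proof}
If $E$ is a single point, this is Lemma \ref{le:fast}. Otherwise we use Howard's policy improvement argument \cite{Howard}, followed by compactness. Note that the left side of \eqref{eq:all} equals $(r+Q\varphi)(\sigma)$ for any policy with $u^\sigma=u$. Fix $\sigma_0\in E$.

Take a finite list of pairs $(\sigma,u)$. Finitely many policies use, at each $\sigma$, either the default law or a law listed with $\sigma$. Among them choose one for which $\gamma=p(r)$ is largest. By Lemma \ref{le:fast}, $\gamma\le c$. Let $(\sigma(t))$ be its averaged chain. For $\eta\in E$, let $T_\eta$ be the hitting time of $\eta$, and put
\[
\varphi^\eta(\sigma)=\E_\sigma\int_0^{T_\eta}\big(r(\sigma(t))-\gamma\big)\,dt .
\]
This is finite because $p(|r|)<\infty$. It is bounded below, because $r\ge\gamma$ outside a finite set and the expected time spent in that set before $T_\eta$ is bounded in $\sigma$. Conditioning on the first jump gives $r+Q\varphi^\eta=\gamma$ away from $\eta$. The same identity holds at $\eta$, since $r-\gamma$ has expected integral zero over a cycle from $\eta$ to $\eta$. By the strong Markov property at the hitting time of $\{\eta,\sigma_0\}$, the difference $\varphi^\eta-\varphi^{\sigma_0}$ is bounded. It is harmonic for a recurrent chain, and hence constant. Set $\varphi=\varphi^{\sigma_0}$.

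Now change the policy at a single state $\eta$ to the default law or to a listed law. Denote the new quantities by $r'$, $Q'$ and $\gamma'$, so that $\gamma'\le\gamma$. The two policies agree between a departure from $\eta$ and the next return. Under the new policy, the expected integral of $r'-\gamma$ over a cycle from $\eta$ is therefore
\[
\frac{r'(\eta)-\gamma+Q'\varphi^\eta(\eta)}{|Q'(\eta,\eta)|}.
\]
It also equals $\gamma'-\gamma$ times the mean length of the cycle, so it is nonpositive. Thus $(r'+Q'\varphi)(\eta)\le\gamma\le c$. We have shown that $\varphi$ satisfies \eqref{eq:all} for all listed pairs and all default pairs.

We next bound $\varphi$ independently of the list. Let $r^0$, $Q^0$ and $\E^0$ refer to the policy that always uses the default law. We know that $r^0+Q^0\varphi\le c$, that $\varphi(\sigma_0)=0$ and that $\varphi$ is bounded below. Dynkin's formula and Fatou's lemma give
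\[
\varphi(\sigma)\ge\E^0_\sigma\int_0^{T_{\sigma_0}}\big(r^0(\sigma(t))-c\big)\,dt\ge-C_0 ,
\]
where $C_0$ depends on neither $\sigma$ nor the list, because $r^0\ge c$ outside a finite set. Given this lower bound, the inequality $Q^0\varphi(\sigma)\le c-r^0(\sigma)$ turns an upper bound on $\varphi(\sigma)$ into an upper bound at each successor of $\sigma$. Starting at $\sigma_0$ and using irreducibility, we get $\varphi(\sigma)\le C_\sigma$ for constants $C_\sigma$ that do not depend on the list.

Each inequality in \eqref{eq:all} involves finitely many values of $\varphi$. It therefore defines a closed subset of the compact product $\prod_\sigma[-C_0,C_\sigma]$. Any finitely many of these subsets have a common point, so all of them do. Adding $C_0$ to such a point makes it nonnegative.
\end{proof}

\subsection*{Proofs of the stated results}

\begin{proof}[Proof of Theorem \ref{th:main}]
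Let $\mathcal C$ be the class of feed-forward architectures. In view of the upper bound, it suffices to assume \eqref{eq:hyp} and prove $D(h)\le\Lambda_*$. Let $V$ be given by Lemma \ref{le:phi}. Fix $\bar x\in\N_0^d$ and use the release law $u_i(j)=\varepsilon j+\varepsilon^{-1}(j-\bar x_i)_+$. In the $i$-th marginal of $\mu_u$, the ratio of the probability of $j$ to that of $\bar x_i$ is at most $(\varepsilon\bar x_i)^{\bar x_i-j}$ for $j<\bar x_i$. For $j>\bar x_i$ it is at most $\varepsilon^{j-\bar x_i}/(j-\bar x_i)!$. So $\mu_u(g)\to g(\bar x)$ as $\varepsilon\to0$ for every polynomially bounded $g$. Then \eqref{eq:all} gives $(h+\gA V)(\bar x,\sigma)\le\Lambda_*+\delta d$ at every state. Since $\delta>0$ was arbitrary, $D(h)\le\Lambda_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:first}]
Let $\mathcal C$ be the first-order feed-forward class, and assume \eqref{eq:hyp}. For $y>0$, the law $u_i(j)=j/y_i$ makes $\mu_u$ the product of Poisson distributions with means $y_i$. So \eqref{eq:all} gives $\Pi_y(h+\gA V)\le\Lambda_1(h)+\delta d$, and this extends to $y\ge0$ by continuity. Hence $D_1(h)\le\Lambda_1(h)$.

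The change of $V$ in a given reaction depends only on $\sigma$. In the multi-affine case, $h+\gA V$ is therefore multi-affine in $x$. By independence, $\Pi_x(h+\gA V)(\sigma)=(h+\gA V)(x,\sigma)$ for $x\in\N_0^d$. This gives $D(h)\le D_1(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
As $E$ is finite, $|x|$ is an observable, and $1+V$ is comparable to $1+|x|$ for each $V\in\cV$. By rescaling $V$, Condition \ref{cond} is equivalent to $D(|x|)<\infty$. Theorem \ref{th:main} gives the equivalence of statements 1 and 2, and statement 2 implies statement 3.

Assume statement 3 and the additional hypothesis. Theorem \ref{th:first} gives $V\in\cV$ and $c$ with $|y|+\Pi_y(\gA V)(\sigma)\le c$ for all $y$ and $\sigma$. Take $y=x\in\N_0^d$. The average $\Pi_x$ reproduces the multi-affine part of $\gA V$. It changes the Lipschitz part by at most $C\sqrt{|x|}$, because a Poisson variable with mean $x_i$ has variance $x_i$. So $\gA V\le c-|x|+C\sqrt{|x|}$, which implies Condition \ref{cond}.

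Finally, Condition \ref{cond} gives $L\bar V\le c_1-c_2\bar V$ in every architecture, and $\bar V$ has finite sublevel sets. For an irreducible chain this implies exponential ergodicity \cite[Theorem 7.1]{MT}. Dynkin's formula for $e^{c_2t}\bar V(t)$ gives the stated estimate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:connected}]
Suppose that the supremum is a finite number $c$. Take any first-order architecture $\cA$, with generator $L$, and add $\varepsilon>0$ to all its rates $\kappa_i^{ab}$. The resulting stationary distributions give $\sum_ah(z^a)$ a mean of at most $Nc$, so they are tight. Any limit point $\pi$ as $\varepsilon\to0$ satisfies $\pi(Lg)=0$ for finitely supported $g$. By \eqref{eq:growth} and {\bf F2}, $\cA$ is non-explosive. It is ergodic by {\bf F1}, and $\bar\pi_{\cA}(h)\le c$ by Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lp}]
A multi-affine polynomial is bounded above on $\N_0^d$ exactly when all its nonconstant coefficients are nonpositive. To see this for the coefficient of $x^I$, set $x_i=t$ for $i\in I$ and $x_i=0$ otherwise, and let $t\to\infty$. The supremum of the polynomial is then its constant term. So the constraints of Optimization problem \ref{op:lp} say precisely that $\ip{w}{x}+\gA V\le c$ on $\cS$.

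For $w>0$ these constraints force $v>0$. Indeed, if $v_i=0$ and $\sigma$ minimizes $\varphi$, then $V$ is minimal at $(te_i,\sigma)$ for every $t\in\N_0$. There $0\le\gA V\le c-w_it$, which is impossible for large $t$. Hence $\mathrm{LP}(w)=D(\ip{w}{x})$, and Theorem \ref{th:first} gives the identity. Scaling $(c,v,\varphi)$ shows that feasibility does not depend on $w>0$.

In the feasible case, each of the three quantities is a function $\Phi$ of $w\ge0$ that satisfies
\[
\Phi(w)\le\Phi(w+\varepsilon\one)\le\Phi(w)+\varepsilon\Phi(\one),\qquad\Phi(\one)<\infty,
\]
where $\one=(1,\dots,1)$. So the identity extends to $w\ge0$.

Suppose finally that all first-order feed-forward architectures are ergodic and that their distributions $\bar\pi_{\cA}$ are tight. Choose integers $1\le R_1<R_2<\cdots$ with $\bar\pi_{\cA}(|x|\ge R_j)\le2^{-j}$ for all of them. Then $h=\sum_j\one_{\{|x|\ge R_j\}}$ is an observable with $\Lambda_1(h)\le1$. By Theorem \ref{th:first} there is $V\in\cV$ such that $\Pi_yh+\sum_I\ell_{I,\sigma}y^I$ is bounded above. Since $\Pi_yh\to\infty$ as $|y|\to\infty$, all nonconstant coefficients are nonpositive, and $\ell_{\{i\},\sigma}<0$ for all $i$ and $\sigma$. A multiple of $(v,\varphi)$ is therefore feasible.
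\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:volume}]
Put $h=\ip{w}{x}/\Omega$ and $V=\ip{v}{x}/\Omega$. The factorial moments of the Poisson distribution give $\Pi_{\Omega y}(h+\gA V)=\ip{w}{y}+\ip{v}{f(y)}$. So $D_1(h)=\Lambda^\infty$, and Theorem \ref{th:first} gives $\Lambda^\Omega\ge\Lambda^\infty$.

Conversely, suppose that $v>0$ and $\ip{w}{y}+\ip{v}{f(y)}\le c$ for all $y\ge0$. The propensity $\lambda_k^\Omega(x)$ differs from $\Omega\kappa_k(x/\Omega)^{\nu_k}$ only when $\nu_k=2e_i$, and then by $\kappa_kx_i/\Omega$. Hence $h+\gA V\le c+Ch/\Omega$, with $C$ independent of $\Omega$. The upper bound gives $\Lambda^\Omega\le c/(1-C/\Omega)$ for $\Omega>C$. Thus $\limsup_{\Omega\to\infty}\Lambda^\Omega\le\Lambda^\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:region}]
Let $\mathcal P$ be the displayed set and let $\mathcal P'$ be the closure in question. The upper bound gives $\mathcal P'\subset\mathcal P$, and $\mathcal P$ is bounded by Condition \ref{cond}. Disjoint unions of architectures realize all rational convex combinations of mean vectors, so $\mathcal P'$ is convex.

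Let $m\ge0$ lie outside $\mathcal P'$, and choose $w$ with $\ip{w}{m}>\max_{\mathcal P'}\ip{w}{\cdot}$. The set $\mathcal P'$ is preserved when coordinates are set to zero, so we may replace $w$ by its positive part. As $\mathcal P'$ is bounded, we may then perturb $w$ to be positive. By Theorem \ref{th:main} the maximum equals $D(\ip{w}{x})$. Hence $m\notin\mathcal P$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MT} Meyn SP, Tweedie RL (1993) Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. Adv Appl Probab 25: 518--548.

\bibitem{GBK} Gupta A, Briat C, Khammash M (2014) A scalable computational framework for establishing long-term behavior of stochastic reaction networks. PLoS Comput Biol 10: e1003669. arXiv:1304.5404.

\bibitem{CH} Cappelletti D, Howells A (2026) Stability and instability conditions for asymptotically linear stochastic reaction networks with bounded nonlinearity. arXiv:2612.34476.

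\bibitem{AH} Anderson DF, Howells AS (2023) Stochastic reaction networks within interacting compartments. arXiv:2303.14093.

\bibitem{AHR} Anderson DF, Howells AS, Rojas La Luz D (2025) Stochastic reaction networks within interacting compartments with content-dependent fragmentation. arXiv:2511.10223.

\bibitem{BK} Briat C, Khammash M (2020) Ergodicity, output-controllability, and antithetic integral control of uncertain stochastic reaction networks. arXiv:2001.02116.

\bibitem{CC} Cappelletti D, Cuniberti G (2026) Positive recurrence of weakly reversible stochastic reaction networks with mass-action kinetics. arXiv:2611.32819.

\bibitem{Peng} Peng S, et al. (2026) Weakly reversible stochastic mass-action systems are positive recurrent. arXiv:2611.36789.

\bibitem{KP} Khammash M, Pearson JB (1991) Performance robustness of discrete-time systems with structured uncertainty. IEEE Trans Automat Control 36: 398--412.

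\bibitem{FE} Feinberg M, Ellison P (2001) General kinetic bounds on productivity and selectivity in reactor--separator systems of arbitrary design: principles. Ind Eng Chem Res 40: 3181--3194.

\bibitem{FL} Feinberg M, Lavine R (1983) Thermodynamics based on the Hahn--Banach theorem: the Clausius inequality. Arch Rational Mech Anal 82: 203--293.

\bibitem{Whittle} Whittle P (1988) Restless bandits: activity allocation in a changing world. J Appl Probab 25A: 287--298.

\bibitem{GZ} Glynn PW, Zeevi A (2008) Bounding stationary expectations of Markov processes. In: Markov Processes and Related Topics, IMS Collections 4: 195--214.

\bibitem{Kuntz} Kuntz J, Thomas P, Stan GB, Barahona M (2017) Rigorous bounds on the stationary distributions of the chemical master equation via mathematical programming. arXiv:1702.05468.

\bibitem{Norris} Norris JR (1997) Markov Chains. Cambridge University Press.

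\bibitem{Howard} Howard RA (1960) Dynamic Programming and Markov Processes. MIT Press.

\end{thebibliography}

\end{document}
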